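# Seeing the highest-risk patients first: a short optimality proof for the two-state chronic care model

Claude

*Autonomous unpublished manuscript*

This paper revisits the main theorem of Deo et al. (2013) on allocating appointments among statistically identical, independently evolving patients with *two hidden health states*. An appointment reveals a patient's state and provides a treatment that may fail. Provided that untreated health is positively correlated over time, the theorem says that the patients most likely to be sick should be seen first. We give a short, self-contained proof for every capacity, finite horizon and cure probability. We first replace the health objective by a reward for each sick patient seen. A single backward induction, which compares the system with one that is one appointment short, then gives the result. The same induction proves the theorem of Ahmad and Liu (2009) on greedy sensing of identical, positively correlated channels.

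*Key words*: capacity allocation, restless bandits, myopic policy, imperfect treatment, convexity

---

## 1. Introduction

A provider of chronic care must often decide whom to see without knowing who is currently unwell. An appointment has two benefits: it may cure the patient, and it yields information for later decisions. It is therefore not obvious that current risk alone should determine priority.

Theorem 1 of the manuscript *Improving access to community-based chronic care through improved capacity allocation*, published in revised form as Deo et al. (2013), states that it should when there are two health states. This theorem underlies the optimality claim for their myopic heuristic. Their argument combines a proposition on the value function with an interchange of two patients, and ends in three lemmas whose proofs are omitted. Our numbering and comparisons refer to the manuscript, since we have not had access to the proofs in the journal version.

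We make three contributions. First, we rewrite the objective so that the relevant bound on the value of an appointment is simply the reward for seeing one sick patient. Second, we prove the full theorem by one induction, with no coupling of sample paths and no enumeration of the patients' joint states. The only tools are finite-horizon dynamic programming and the fact that a convex function lies below its chords. Third, we obtain the channel-sensing theorem of Ahmad and Liu (2009) from the same argument.

We discuss earlier proofs in §2 and recall the model in §3. The optimal policy is analyzed in §4 and related to the myopic policy in §5. We conclude in §6. The Appendix contains the complete proofs.

## 2. Literature review

Our argument draws on three streams of work.

**Chronic care literature.** Deo et al. observe that the gain from interchanging two patients is concave in one patient's belief and vanishes when the two beliefs agree. Its sign thus needs checking only at an endpoint. We borrow this device.

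The endpoint inequality is their Lemma 4, and it carries the difficulty of the theorem. It does not follow from symmetry, monotonicity and convexity of the value function alone. Indeed, in the notation of §3, for the function $\max(\pi_1,\pi_2)$ it would read $\max(q,\pi)\ge \pi+(1-\pi)q$, which fails for $0<q,\pi<1$. We supply additional inequalities that propagate through the dynamic program and give the endpoint inequality in two steps.

**Restless bandit literature.** The closest complete proofs we know concern inspection without treatment. Ahmad et al. (2009) prove optimality of greedy sensing of one channel per period, and Ahmad and Liu (2009) allow several channels. Both pair an interchange inequality with a bound saying that a misplaced channel costs at most one unit of reward. That pairing is the model for our Proposition 1(iii)–(iv). Liu, Weber and Zhang (2021) use a similar scheme for noisy observations, and Liu, Weber and Zhao (2011) prove myopic optimality for identical arms that are reset by activation.

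The proof of Ahmad and Liu has four cases for one inequality and three for the other. It relies on every inspected channel returning to one end of the priority list. Under imperfect treatment, a patient found sick can return to the middle of the list. We work directly with the optimal value function and never track the list.

**Stochastic control literature.** Convexity of value functions in the belief is classical (Smallwood and Sondik 1973), as is the propagation of inequalities through dynamic programming operators (Koole 2006). Converting holding costs into service rewards is familiar from queueing control (e.g., Baras et al. 1985). We prove the instances of these ideas that we use.

## 3. Model

There are $I$ patients and $T$ periods. In each Period $t<T$, the provider schedules a set $S_t$ of $C$ patients, where $1\le C\le I$.

### 3.1. Disease progression and treatment

Patients evolve independently, and each is either healthy (state 0) or sick (state 1). A scheduled patient's state is observed. If sick, the patient is cured with probability $q\in[0,1]$, and the outcome of treatment is not observed. Every patient then undergoes natural progression: a patient in state $k$ is healthy in the next period with probability $p_k$. We write
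$$r=1-q,\qquad \lambda=p_0-p_1 .$$

### 3.2. Information

Let $\pi_{i,t}$ be the conditional probability that Patient $i$ is healthy at the start of Period $t$. We call $x_{i,t}=1-\pi_{i,t}$ the patient's *risk*. With $\tau(x)=1-p_0+\lambda x$, risks evolve according to
$$
x_{i,t+1}=\begin{cases}
\tau(r)\ \text{ with probability } x_{i,t},\ \text{ and }\ \tau(0)\ \text{ otherwise}, & i\in S_t,\\
\tau(x_{i,t}), & i\notin S_t,
\end{cases}\tag{1}
$$
independently across patients. We apply $\tau$ to vectors coordinate by coordinate.

### 3.3. Reward

A patient in state $k$ contributes $b_k$ per period, where $b_0\ge b_1$. Given a discount factor $\beta\in(0,1]$, the provider's objective from Period $s$ onward is to maximize
$$
\mathbb E\sum_{n=s}^{T}\beta^{n}\Big(Ib_0-(b_0-b_1)\sum_{i=1}^I x_{i,n}\Big).\tag{2}
$$
Up to the positive factor $\beta^s$, this is the objective of Deo et al.

## 4. Analysis of the optimal policy

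### 4.1. An equivalent objective

The provider changes expected health only by seeing sick patients, and an earlier cure has more time to pay off. Lemma 1 makes this precise. Let $D_t=\sum_{i\in S_t}x_{i,t}$ be the conditional expected number of sick patients seen in Period $t$.

**LEMMA 1.** *Up to an additive constant that does not depend on the policy, objective (2) equals*
$$
\mathbb E\sum_{t=s}^{T-1}w_tD_t,\qquad\text{where}\quad w_t=(b_0-b_1)\,q\,\beta^t\sum_{k=1}^{T-t}(\beta\lambda)^k .
$$
*If $p_0\ge p_1$, then $w_1\ge\dots\ge w_{T-1}\ge0$.*

For a function $f$ on $[0,1]^I$, we describe an appointment for Patient $i$ by the operator
$$
A_i^wf(\vec x)=x_i\big[w+f(\dots,r,\dots)\big]+(1-x_i)\,f(\dots,0,\dots),
$$
where the displayed entries replace the $i$th coordinate. Operators for different patients commute. Their composition over a set $S$ is
$$
A_S^wf(\vec x)=w\sum_{i\in S}x_i+\mathbb E f(\vec X).\tag{3}
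$$
Here $X_i=x_i$ for $i\notin S$. For $i\in S$, the $X_i$ are independent, and equal $r$ with probability $x_i$ and $0$ otherwise.

Let $f_t$ be the optimal reward from Periods $t+1,\dots,T-1$ under the new objective, as a function of the risks just after treatment in Period $t$. Then
$$
f_{T-1}=0,\qquad f_{t-1}(\vec x)=\max_{|S|=C}\,(A_S^{w_t}f_t)(\tau\vec x).\tag{4}
$$
A schedule $S$ is optimal in Period $t$ at risks $\vec x$ exactly when it maximizes $A^{w_t}_Sf_t(\vec x)$.

### 4.2. The value of an appointment

The next proposition describes an extra appointment. It never hurts. It adds at most $w_t$, even relative to treating the patient without a diagnosis. It is also best given to the patient at higher risk.

**PROPOSITION 1.** *Suppose that $p_0\ge p_1$, and define $f_t$ by (4) for any weights $w_1\ge\dots\ge w_{T-1}\ge0$. For every $t$, with $f=f_t$ and $w=w_t$:*

*(i) $f$ is symmetric, and is nondecreasing and convex in each coordinate;*

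*(ii) $f\le A^w_if$;*

*(iii) $A^w_if(\vec x)\le w+f(\dots,c,\dots)$ for every $c\in[rx_i,1]$, where $c$ replaces $x_i$;*

*(iv) $A^w_jf(\vec x)\le A^w_if(\vec x)$ whenever $x_j\le x_i$.*

Part (iv) gives the theorem of Deo et al.

**THEOREM 1.** *In the model of §3, suppose that $p_0\ge p_1$. In any Period $t<T$, label the patients so that $\pi_{1,t}\le\dots\le\pi_{I,t}$, breaking ties arbitrarily. Then $\{1,\dots,C\}$ is an optimal schedule.*

Deo et al. assume $p_0>p_1$ in their Proposition 1, on which their proof of the theorem rests. The sign condition cannot be dropped. If $T=2$, $p_0<p_1$, $q>0$ and $b_0>b_1$, then $w_1<0$ in Lemma 1 and the priority order is reversed.

## 5. Myopic policy

A policy is *myopic* if it always maximizes the expected health reward of the following period. Our analysis has two consequences for such rules.

**COROLLARY 1.** *In the model of §3, suppose that $p_0\ge p_1$.*

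*(a) Every myopic policy is optimal.*

*(b) Always scheduling $C$ patients of highest risk maximizes $\mathbb E\sum_t w_tD_t$ for every nonnegative, nonincreasing sequence of weights.*

In (b), take $q=0$ and $w_t=\beta^{t-1}$, and read "sick patient" as "good channel." The result is Theorem 1 of Ahmad and Liu (2009).

## 6. Conclusion and future work

For identical patients with two positively correlated health states, the priority rule follows from convexity and a bound on the value of one appointment. Our argument uses the fact that each belief is a single number, so that an interchange can be checked at one endpoint. We have not addressed the separate, partial characterization that Deo et al. give for more health states under perfect treatment. It would be interesting to know whether a bound like Proposition 1(iii) can extend that characterization to imperfect treatment.

## Appendix

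### A. Proofs of the results in Section 4

**Proof for Lemma 1**

Let $m_t=\mathbb E\sum_i x_{i,t}$. Since $\tau$ is affine, (1) gives
$$
m_{t+1}=I(1-p_0)+\lambda\,(m_t-q\,\mathbb E D_t).\tag{5}
$$
Hence $m_n$ is a policy-independent term minus $q\sum_{t=s}^{n-1}\lambda^{n-t}\,\mathbb ED_t$. Substituting in (2) gives the stated weights. When $\lambda\ge0$, both $\beta^t$ and $\sum_{k=1}^{T-t}(\beta\lambda)^k$ are nonnegative and nonincreasing in $t$. ∎

**From one appointment to a schedule**

Suppose that $f$ satisfies (ii)–(iv), and let $R$ be a set of patients. By (3), $A_R^w$ averages over the coordinates in $R$ and adds a term depending only on those coordinates. So (ii)–(iv) remain true with $A_R^wf$ in place of $f$, for patients outside $R$.

In particular, replacing a scheduled patient by an unscheduled one of equal or higher risk cannot lower $A^w_Sf(\vec x)$. Repeating such replacements shows:

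> (★) Among sets $S$ of a given size, any set of highest-risk patients maximizes $A^w_Sf(\vec x)$.

**Proof for Proposition 1**

We use backward induction. For $f_{T-1}=0$ we have $A^w_if=wx_i$, and all four claims hold. Assume them for $f=f_t$ and $w=w_t$. Put $v=w_{t-1}\ge w$, and define
$$
g(\vec x)=\max_{|S|=C}(A^w_Sf)(\tau\vec x),\qquad h(\vec x)=\max_{|S|=C-1}(A^w_Sf)(\tau\vec x).
$$
Thus $g=f_{t-1}$, and $h$ is the corresponding value when Period $t$ is one appointment short. We prove (i)–(iv) for $g$ and $v$. Coordinates that are not displayed are held fixed.

*Part (i).* Both $g$ and $h$ inherit symmetry from $f$. The function $A_i^wf$ is affine in $x_i$, with slope $w+f(r)-f(0)\ge0$. In any other coordinate, it is a constant plus an average of sections of $f$. So $A^w_i$ preserves the property of being nondecreasing and convex in each coordinate. Taking maxima and composing with the nondecreasing affine map $\tau$ preserve it too.

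*Comparing $g$ with $h$.* By (ii), adding a patient to a schedule loses nothing. By (iii), with the risk left unchanged, removing a patient loses at most $w\le v$. Hence
$$
h\le g\le v+h.\tag{6}
$$

Now vary the first coordinate. Let $R$ consist of $C-1$ highest-risk patients among $2,\dots,I$, and set
$$
\ell(y)=(A_1^wA_R^wf)(\tau(y)).
$$
This function is affine in $y$, and $\ell\le g$. Since $\tau$ is nondecreasing, (★) and (ii) give
$$
\ell(1)=g(1),\qquad \ell(0)\ge (A^w_Rf)(\tau(0))=h(0).
$$
Therefore
$$
g(y)\ge y\,g(1)+(1-y)\,h(0)\qquad(0\le y\le1).\tag{7}
$$
Also, $\tau(r)=r\tau(1)+q\tau(0)\ge r\tau(1)$, so (iii) gives $\ell(1)\le w+(A_R^wf)(\tau(r))$. Thus
$$
g(1)\le v+h(r).\tag{8}
$$
By symmetry, (7) and (8) hold in every coordinate. Each remaining part now reduces, by convexity, to a check at risk 1.

*Part (ii).* By (8) and (6), $g(1)\le v+g(r)$. Hence
$$
g(x)\le x\,g(1)+(1-x)\,g(0)\le A_1^vg(x).
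$$

*Part (iii).* Put $G(y)=v+g(y)-g(0)$. By (7) and (6), $G(y)\ge yG(1)$. The convex function $s\mapsto yG(s)-sG(y)$ therefore vanishes at $s=y$ and is nonpositive at $s=1$, so it is nonpositive on $[y,1]$. Taking $y=rx$ and $s=r$, and dividing by $r$, gives
$$
xG(r)\le G(rx).
$$
This also holds when $r=0$, where it reads $xv\le v$. For $c\in[rx,1]$, it follows that
$$
A_1^vg(x)=g(0)+xG(r)\le g(0)+G(rx)=v+g(rx)\le v+g(c).
$$

*Part (iv).* Let the first two risks be $x\ge y$. As functions of $x$, $A_1^vg(x,y)$ is affine and $A_2^vg(x,y)$ is convex. They agree at $x=y$ by symmetry, so it suffices to compare them at $x=1$. Applying (7) in the second coordinate, and then symmetry and (8) in the first, we obtain
$$
\begin{aligned}
A_1^vg(1,y)=v+g(r,y)&\ge y\,[v+g(r,1)]+(1-y)\,[v+h(r,0)]\\
&\ge y\,[v+g(1,r)]+(1-y)\,g(1,0)=A_2^vg(1,y).
\end{aligned}
$$
This completes the induction. ∎

**Proof for Theorem 1**

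By Lemma 1, the optimal schedules are the maximizers of $A_S^{w_t}f_t(\vec x)$, and the weights satisfy the hypothesis of Proposition 1. Patients $1,\dots,C$ have the highest risks, so (★) shows that they form an optimal schedule. ∎

### B. Proof of the result in Section 5

**Proof for Corollary 1**

(a) Apply (5) conditionally on the current risks. The next period's expected reward is a term independent of the schedule plus $(b_0-b_1)q\lambda D_t$. If $(b_0-b_1)q\lambda>0$, a myopic policy schedules $C$ patients of highest risk, and Theorem 1 applies. Otherwise all weights in Lemma 1 vanish, and every policy is optimal.

(b) Recursion (4) is the dynamic program for the given weights, and Proposition 1 holds for them. The claim follows from (★). ∎
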